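# The Shuffle Chain on Linear Extensions in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shuffle chain samples linear extensions of a partial order by interleaving anew the connected components of a random interval. It scales about quadratically in experiments, but the known bound on its mixing time is $O(n^4\log^2 n)$. We ask whether some partial order can keep its intervals connected and so make the chain as slow as adjacent swaps. We show that none can. Up to logarithmic factors, the relaxation time is at most $n^2$ and the mixing time at most $n^{5/2}$ on every partial order. The quadratic bound is attained already at width two, and no distribution of interval lengths improves on it when a step is charged by its length. Our main tool is a dimension-free Hardy inequality for vector fields tangent to a convex polytope.

## 1 Introduction

A common way to speed up a Markov chain is to update many variables at once. Such a move is cheap when the variables fall into independent parts, and on typical instances they often do. A guarantee, however, must also cover instances designed so that they do not.

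We study this issue for the linear extensions of an $n$-element partial order. Counting them is #P-complete, and approximate counting reduces to sampling [Brightwell and Winkler, 1991]. The classical chain swaps adjacent elements [Karzanov and Khachiyan, 1991] and needs $\Theta(n^3\log n)$ steps in the worst case [Bubley and Dyer, 1999; Wilson, 2004]. Talvitie *et al.* [2017] proposed the *shuffle chain*, which splits a random interval into the components of its comparability graph and interleaves them at random. They measured roughly quadratic convergence of pairwise marginals, proved the mixing time bound $O(n^4\log^2 n)$, and left better bounds open. We know of no later analysis for general partial orders. For the antichain and a fixed interval length, see Nestoridi *et al.* [2023]. Recently Wang [2026] proved that a different chain, due to Ayyer *et al.* [2017], mixes in $O(n\log n)$ steps of linear cost. Its moves, unlike shuffles, remain effective on connected intervals.

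A shuffle of a connected interval does nothing. Can a partial order keep its intervals connected, and still leave enough freedom that adjacent swaps need cubic time?

Our first contribution is a negative answer. On every partial order the shuffle chain has relaxation time $\tilde O(n^2)$ and mixing time $\tilde O(n^{5/2})$. From almost all initial states, the pairwise marginals converge in $\tilde O(n^2)$ steps. Intuitively, relations that connect the intervals of length $l$ also stop the parts they join from drifting apart, which removes the slow modes. The two effects balance at $l=\sqrt n$.

Second, we prove matching lower bounds for both quadratic results. They also show that the interval length distribution of Talvitie *et al.* is optimal up to logarithmic factors, when the relaxation time is weighted by the expected interval length.

Third, to make the intuition rigorous, we prove a Hardy inequality that controls all constraints of a convex polytope simultaneously. Its constant depends on neither the dimension nor the number of constraints.

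## 2 Preliminaries

Let $P$ be a partial order on $[n]$, and write $ab\in P$ for $(a,b)\in P$. Let $\pi$ be the uniform distribution on the set $\Omega$ of linear extensions. We assume that $|\Omega|\ge2$ and that $n$ is large. Both $A\lesssim B$ and $A=\tilde O(B)$ mean $A\le C(\log n)^CB$ with $C$ independent of $n$ and $P$. The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices.

Fix a linear extension $L$ and an interval $I$ of positions. The *components* of $I$ are those of the comparability graph on the elements that $L$ places in $I$. The *$I$-class* of $L$ consists of the linear extensions that agree with $L$ outside $I$ and order each component as $L$ does.

The shuffle chain stays put with probability $1/2$. Otherwise it draws a length $l\in\{2,\dots,n\}$ from a distribution $q$, draws an interval $I$ of that length uniformly, and moves to a uniform member of the current $I$-class. The *standard* choice is $q(l)=n/[l(l-1)(n-1)]$.

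For $f:\Omega\to\mathbb R$, let $V_I(f)$ be the variance of $f$ on the $I$-class of $L$, averaged over $L\sim\pi$. The transition operator $M$ is an average of orthogonal projections, and its Dirichlet form is
$$\mathcal D(f)=\frac12\sum_I\frac{q(|I|)}{n-|I|+1}\,V_I(f).\tag{1}$$
The *relaxation time* is the inverse spectral gap $t_{\rm rel}=\sup_f \operatorname{Var}f/\mathcal D(f)$. The mixing time bound for adjacent swaps [Wilson, 2004] implies, for every partial order,
$$\operatorname{Var}f\le O(n^3)\sum_iV_{\{i,i+1\}}(f).\tag{2}$$

The *mixing time* refers to total variation distance $1/4$ from the worst initial state. For an initial state $s$, let $D_s^t$ be the largest error after $t$ steps in the probability of an event "$a$ precedes $b$." The all-pairs *relative mixing time* [Talvitie *et al.*, 2017] from $s$ at distance $\epsilon$ is the least $t'$ such that $D_s^t\le\epsilon$ for all $t\ge t'$.

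## 3 Tangent Fields

In this section $K$ is any bounded, full-dimensional convex polytope.

**Definition 1** (Tangent Field)**.** *A vector field $Z$ on $K$ is* tangent *if it belongs to the Sobolev space $H^1$ and its normal component vanishes on every facet.*

Let $s_1,\dots,s_m$ be affine functions with $s_i\ge1$ on $K$ and $|\nabla s_i|\le2$. For $x\in K$ define the seminorm
$$\|z\|_x=\max_i\frac{|\nabla s_i\cdot z|}{s_i(x)}\le2|z|.$$
For a field we abbreviate $\|Z(x)\|_x$ to $\|Z\|_x$.

**Theorem 1.** *There is an absolute constant $C$ such that, for $x$ uniform on $K$, every tangent field $Z$, and every integer $\Lambda\ge1$,*
$$\mathbb E\|Z\|_x^2\le C\Lambda^9\,\mathbb E\big[|\nabla Z|^2+2^{-\Lambda}|Z|^2\big].$$

The difficulty is that the maximum over $i$ is inside the expectation. We bound the best constant in terms of its own square root, in the manner of Cotlar [1955]. From Ouyang *et al.* [2026] we take the idea of replacing the Calderón–Zygmund decomposition by an obstacle problem. We also use a discrete form of the Gaussian localization of Eldan [2013].

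For $\kappa\ge0$ and a point $y$, let $\mu=\mu_{\kappa,y}$ be the distribution on $K$ with density proportional to $e^{-\kappa|x-y|^2/2}$. Put $\operatorname{div}_\mu Z=\operatorname{div}Z-\kappa(x-y)\cdot Z$. For tangent $Z$ and $\zeta\in H^1$ we have $\mathbb E_\mu[\zeta\operatorname{div}_\mu Z]=-\mathbb E_\mu[Z\cdot\nabla\zeta]$. Let $\Delta_\mu=\operatorname{div}_\mu\nabla$, with Neumann boundary conditions. We use three standard facts [Bakry *et al.*, 2014; Savaré, 2014].

- **(A)** The operator $-\Delta_\mu$ has discrete spectrum and bounded eigenfunctions. Every $u$ in its domain is in $H^2$ [Grisvard, 1985, Theorem 3.2.1.3], so $\nabla u$ is tangent.
- **(B)** If $\kappa>0$, then $|\nabla e^{t\Delta_\mu}g|\le e^{t\Delta_\mu}|\nabla g|$, and the log-Sobolev inequality $\operatorname{Ent}(g^2)\le(2/\rho)\,\mathbb E|\nabla g|^2$ holds with $\rho=\kappa$. This is true on unbounded convex sets as well.
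- **(C)** That inequality implies a spectral gap of at least $\rho$. It also implies $\|e^{t\Delta_\mu}g\|_r\le\|g\|_p$ for $p>1$ and $r-1=(p-1)e^{2\rho t}$.

We also need Bochner's identity in the following form.

**Lemma 1.** *For tangent fields $Z$ and $U$,*
$$\mathbb E_\mu[\operatorname{div}_\mu Z\,\operatorname{div}_\mu U]=\mathbb E_\mu[\operatorname{tr}(\nabla Z\,\nabla U)+\kappa Z\cdot U].$$

*Proof.* Smooth tangent fields are dense among tangent fields in $H^1$. Indeed, radial truncation makes a field bounded. It can then be cut off near the faces of codimension at least two, which have zero capacity. Finally, use a partition of unity, reflect across the facets, and mollify.

For smooth tangent fields, $(Z\cdot\nabla)U$ is tangent because the facets are flat. Its weighted divergence therefore has mean zero. That divergence equals $Z\cdot\nabla\operatorname{div}_\mu U+\operatorname{tr}(\nabla Z\nabla U)+\kappa Z\cdot U$, and we integrate the first term by parts. □

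Write $c(Z)=\frac12|\nabla Z-\nabla Z^{\mathsf T}|^2$, which is unchanged when a gradient is added to $Z$. Lemma 1 gives
$$\mathcal E_\mu(Z):=\mathbb E_\mu\big[|\nabla Z|^2+\kappa|Z|^2\big]=\mathbb E_\mu(\operatorname{div}_\mu Z)^2+\mathbb E_\mu c(Z).\tag{3}$$
Let $H\ge1$ be the least number such that $\mathbb E_\mu\|Z\|_x^2\le H\,\mathcal E_\mu(Z)$ for all tangent $Z$ and all $\mu_{\kappa,y}$ with $2^{-\Lambda}\le\kappa\le1$. It is finite, since $H\le4\cdot2^\Lambda$.

### 3.1 Gradients of Low Frequency

**Lemma 2.** *Let $2^{-\Lambda}\le\kappa\le1$, and let $u$ be a combination of eigenfunctions of $-\Delta_\mu$ with eigenvalues at most $\Lambda\kappa$. Then*
$$\mathbb E_\mu\|\nabla u\|_x^2\le O(\Lambda^{3/2}\sqrt H)\;\mathbb E_\mu(\Delta_\mu u)^2 .$$

*Proof.* All norms and expectations refer to $\mu$. Normalize $\|\Delta_\mu u\|_2=1$, and put $X=\nabla u$ and $S=|X|^2/2$. Then $\mathcal E_\mu(X)=1$ and $\nabla S=(X\cdot\nabla)X$.

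Write $u=e^{t\Delta_\mu}g$ with $e^{2\kappa t}=3$. By (B) and (C),
$$\|X\|_4\le\|\nabla g\|_2\le3^{\Lambda/2}\|X\|_2\le6^{\Lambda/2}.$$
The heat kernel on $K$ is bounded, so (B) also shows that $X$ is bounded. Thus $S\in H^1$. By Hölder's inequality, the variable $Y=\|\nabla S\|_x$ satisfies
$$\|Y\|_{4/3}\le2\|X\|_4\|\nabla X\|_2\le5^\Lambda.\tag{4}$$

We first reduce the claim to a bound on $\mathbb EY$. The functions $r_i=\nabla s_i\cdot X/s_i$ satisfy
$$X\cdot\nabla r_i+r_i^2=\nabla s_i\cdot\nabla S/s_i\le Y.$$
The same inequality holds almost everywhere for $r=\max_ir_i$ and for $r=\min_ir_i$. In both cases integration by parts gives
$$\mathbb Er^2\le\mathbb EY+\mathbb E[r\,\Delta_\mu u]\le\mathbb EY+\tfrac12\mathbb Er^2+\tfrac12 .$$
Adding the two cases yields
$$\mathbb E\|X\|_x^2\le4\,\mathbb EY+2.\tag{5}$$

Next, for bounded $\zeta\in H^1$, apply Lemma 1 to $X$ and $\zeta X$. We get
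$$\mathbb E[\nabla S\cdot\nabla\zeta]=-\mathbb E[h\zeta],\qquad h=|\nabla X|^2+\kappa|X|^2+X\cdot\nabla\Delta_\mu u.\tag{6}$$
Since $\|X\|_2^2\le1/\kappa$ and $\|\nabla\Delta_\mu u\|_2^2\le\Lambda\kappa$, we have $\|h\|_1\le1+\sqrt\Lambda$.

We turn this into a tail bound for $Y$. For $\theta,\epsilon>0$, let $\beta(z)=\max\{-1,\min\{1,z/\epsilon\}\}$ and $B(z)=\int_0^z\beta$. Let $v$ minimize the convex and coercive functional
$$\tfrac12\mathbb E|\nabla v|^2+\theta\,\mathbb EB(v-S)$$
over $H^1$, and put $w=v-S$. Then $\Delta_\mu v=\theta\beta(w)$. Testing this equation and (6) against $\zeta=\beta(w)$ and subtracting gives
$$\epsilon^{-1}\mathbb E\big[|\nabla w|^2;\,|w|<\epsilon\big]+\theta\,\mathbb E\beta(w)^2\le\|h\|_1.$$
In particular, $\mathcal E_\mu(\nabla v)\le\theta\|h\|_1$ and $\Pr[|w|\ge\epsilon]\le\|h\|_1/\theta$. If $Y>2\lambda$, then $\|\nabla v\|_x>\lambda$ or $2|\nabla w|>\lambda$. By the definition of $H$ and Markov's inequality,
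$$\Pr[Y>2\lambda]\le\|h\|_1\Big(\frac{H\theta}{\lambda^2}+\frac1\theta+\frac{4\epsilon}{\lambda^2}\Big).$$
Taking $\theta=\lambda/\sqrt H$ and letting $\epsilon\to0$ shows that $\Pr[Y>2\lambda]\le2\sqrt H\|h\|_1/\lambda$ for every $\lambda>0$.

Integrate this tail up to $R=5^{4\Lambda}$ and use (4) beyond it:
$$\mathbb EY\le1+4\sqrt H\|h\|_1\log R+R^{-1/3}\,\mathbb EY^{4/3}=O(\Lambda^{3/2}\sqrt H).$$
The claim follows from (5). □

### 3.2 General Fields

We now write an arbitrary tangent field as a short sum of such gradients.

*Proof of Theorem 1.* Fix $\mu_0=\mu_{\kappa,y}$ with $2^{-\Lambda}\le\kappa\le1$, and a tangent field $Z$ with $\mathcal E_{\mu_0}(Z)=1$. Put $\kappa_j=2^j\kappa$, and let $J\le\Lambda$ be the first index with $\kappa_J\ge1$. Draw $x\sim\mu_0$ and observe $x+\kappa_j^{-1/2}g_j$ for $j=0,\dots,J-1$, where the $g_j$ are independent standard Gaussian vectors. The posterior $\mu_j$ after $j$ observations has the form $\mu_{\kappa_j,y_j}$, and these posteriors form a martingale.

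Set $Z_0=Z$. Given $Z_j$, choose $u_j$ so that $\Delta_{\mu_j}u_j$ is the spectral projection of $\operatorname{div}_{\mu_j}Z_j$ onto the eigenvalues at most $\Lambda\kappa_j$. Set $Z_{j+1}=Z_j-\nabla u_j$. With expectations over both $x$ and the observations, let
$$a_j=\mathbb E(\operatorname{div}_{\mu_j}Z_j)^2,\qquad b=\mathbb E\,c(Z).$$
By (3), $a_0+b=1$.

To bound $a_{j+1}$, decompose $Z_{j+1}=\nabla u'+U$ with $\Delta_{\mu_j}u'=\operatorname{div}_{\mu_j}Z_{j+1}$. The field $U$ is tangent and $\operatorname{div}_{\mu_j}U=0$, so the two parts are orthogonal in $L^2(\mu_j)$. Only eigenvalues above $\Lambda\kappa_j$ contribute to $\nabla u'$, whence $\kappa_j\mathbb E|\nabla u'|^2\le a_j/\Lambda$. By (3), $\kappa_j\mathbb E|U|^2\le b$. Applying (3) to $Z_{j+1}$ under both $\mu_{j+1}$ and $\mu_j$, and using the martingale property, we obtain
$$a_{j+1}=\mathbb E(\operatorname{div}_{\mu_j}Z_{j+1})^2+\kappa_j\mathbb E|Z_{j+1}|^2\le(1+1/\Lambda)a_j+b.$$
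Hence $a_j\le e\Lambda$ for all $j\le J$.

Now $Z=\sum_{j<J}\nabla u_j+Z_J$. Lemma 2, applied under $\mu_j$, gives $\mathbb E\|\nabla u_j\|_x^2=O(\Lambda^{5/2}\sqrt H)$. As $\kappa_J\ge1$, identity (3) gives $\mathbb E\|Z_J\|_x^2\le4(a_J+b)$. By the triangle inequality, $\mathbb E\|Z\|_x^2=O(\Lambda^{9/2}\sqrt H)$. Since $\mu_0$ and $Z$ were arbitrary, $H=O(\Lambda^{9/2}\sqrt H)$, and so $H=O(\Lambda^9)$.

Finally, one Gaussian observation represents the uniform distribution as a mixture of distributions $\mu_{\kappa,y}$ with $\kappa=2^{-\Lambda}$. Averaging over this mixture completes the proof. □

## 4 Upper Bounds

**Theorem 2.** *Suppose that $q(l)\ge c/l^2$ for all $2\le l\le\sqrt n$ and a constant $c>0$, as holds for the standard $q$. Then, on every partial order on $[n]$, the shuffle chain has*

1. *relaxation time $\tilde O(n^2)$;*
2. *mixing time $\tilde O\big(n^2\sqrt{\log|\Omega|}\big)$, which is $\tilde O(n^{5/2})$;*
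3. *relative mixing time $\tilde O\big(n^2\log\frac1{\epsilon\delta}\big)$ at distance $\epsilon$ from all but a fraction $\delta$ of the initial states, for any $0<\epsilon,\delta\le1/2$.*

Like Karzanov and Khachiyan [1991], we work in the order polytope
$$K=\{x\in[0,n]^n: x_a\le x_b\text{ for all }ab\in P\}.$$
From now on $x$ is uniform on $K$. Sorting its coordinates gives a uniform linear extension $L(x)$. This extension is independent of the unordered set of coordinates, which is distributed as $n$ independent uniform points [Stanley, 1986]. We view functions on $\Omega$ as functions of $x$.

A smooth field $X$ is tangent to $K$ exactly when $X_a=0$ wherever $x_a\in\{0,n\}$, and $X_a=X_b$ wherever $x_a=x_b$ with $ab\in P$.

The uniform distribution on an order polytope of side $\ell$ satisfies the log-Sobolev inequality with $\rho=\ell^{-2}$. Indeed, take a standard Gaussian conditioned on the convex cone of order-preserving vectors, and apply $\ell$ times the Gaussian distribution function to each coordinate. This map is $\ell$-Lipschitz and produces the uniform distribution, so (B) applies.

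The plan is to express the divergence of a tangent field through motions that shuffles can perform. Fix $n^{1/3}\le T\le n$ and a smooth tangent field $X$, and put
$$N=\mathbb E\big[T|\nabla X|^2+|X|^2/T\big].$$

### 4.1 Oscillation on Components

A *grid* of mesh $l$ is a translate of $l\mathbb Z$. Its *windows* are the intervals $W=(g-l,g+l)$ that are centered at a grid point $g$ and meet $(0,n)$. Each point lies in at most two windows. We write $a\in W$ when $x_a\in W$. These elements occupy an interval $I(W)$ of positions in $L(x)$, whose components we call the components of $W$. Let $\operatorname{osc}_W$ be the largest $|X_a-X_b|$ with $a,b$ in one component of $W$, or $0$ if $W$ is empty.

**Lemma 3.** *For a grid of mesh $1\le l\le T$, we have $\mathbb E\sum_W\operatorname{osc}_W^2\lesssim lN$.*

*Proof.* A *link* of $W$ is a comparable pair $a,b\in W$, named so that $|X_a|\le|X_b|$. Its *span* is the real interval between $X_a$ and $X_b$. The union $U_W$ of the spans contains an interval of length $\operatorname{osc}_W$, so
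$$\sum_W\operatorname{osc}_W^2\le4\sum_W\int_{U_W}|z|\,dz.\tag{7}$$

Call a link *small* if $|X_a-X_b|\le16(l/T)|X_b|$. The spans of the small links with a given $b$ lie in an interval of length $32(l/T)|X_b|$, and $|z|\le|X_b|$ on them. Small links thus contribute $O(l|X|^2/T)$ to (7), which has expectation $O(lN)$.

To every other link we assign a triple $\gamma=(\delta,k,i)$ as follows.

- Choose $\delta\in2^{\mathbb Z}$ with $8\delta\le|X_a-X_b|<16\delta$. Then $4\delta\le|X_b|<\delta T/l$.
- Let $k$ be $X_b/\delta$ rounded toward zero. Then $4\le|k|\le T/l$.
- Put $\tau=T/|k|\ge l$ and $i=\lfloor x_b/\tau\rfloor$.

Call a triple *active* if it is assigned to some link. The links assigned to $\gamma$ lie in $O(\tau/l)$ windows, and their spans lie within $17\delta$ of $k\delta$. An active triple therefore contributes to (7) at most
$$O\big((\tau/l)|k|\delta^2\big)=O(T\delta^2/l).\tag{8}$$

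To bound the probability that $\gamma$ is active, let $\chi(z)=\min\{1,\max\{0,2-|z|\}\}$ and define
$$Z^\gamma_c=\chi(x_c/\tau-i)\,\chi(X_c/\delta-k),\qquad c\in[n].$$
This field is tangent, because each coordinate is the same function of $(x_c,X_c)$ and vanishes when $X_c=0$. If $\gamma$ is assigned to the link $a,b$, then $Z_b^\gamma=1$, $Z_a^\gamma=0$, and $|x_a-x_b|\le2l$.

Apply Theorem 1 with the affine functions $1+x_{b'}-x_{a'}$ for $a'b'\in P$, and with $\Lambda=\lceil2\log_2n\rceil$, so that $2^{-\Lambda}\le\tau^{-2}$. An active triple has $\|Z^\gamma\|_x\ge1/(3l)$. Hence
$$\Pr[\gamma\text{ is active}]\lesssim l^2\,\mathbb E\sum_{c:\,Z_c^\gamma\ne0}\big(\tau^{-2}+\delta^{-2}|\nabla X_c|^2\big).$$
When $Z_c^\gamma\ne0$ we have $|X_c|\ge|k|\delta/2$. Multiplying by (8), the expected contribution of $\gamma$ is
$$\lesssim l\;\mathbb E\sum_{c:\,Z_c^\gamma\ne0}\big(X_c^2/T+T|\nabla X_c|^2\big).$$
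For fixed $x$ and $c$, only $O(\log n)$ triples have $Z_c^\gamma\ne0$. Indeed, this requires $2\le|X_c|/\delta\le T/l+2$, and each $\delta$ leaves $O(1)$ choices of $k$ and $i$. Summing over $\gamma$ proves the lemma. □

We can now replace $X$, within each window, by a vector that a shuffle of the window leaves unchanged. Let $\mathcal F_W$ be the $\sigma$-field generated by the set of elements in $W$ and the coordinates of all other elements. Given $\mathcal F_W$, the remaining coordinates are uniform on the order polytope of the induced order over $W\cap[0,n]$.

Call $W$ *interior* if $W\subset[0,n]$, and *sparse* if it holds at most $l\log n$ elements. For interior $W$ and $a\in W$, let $Y_a^W$ be the average of $\mathbb E[X_b\mid\mathcal F_W]$ over the elements $b$ in the component of $a$. For the other windows put $Y^W=0$. Define
$$e_W=\sum_{a\in W}(X_a-Y_a^W)^2.$$

**Lemma 4.** *For a grid of mesh $1\le l\le T$, we have $\mathbb E\sum_{W\ \mathrm{sparse}}e_W\lesssim l^2N$.*

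*Proof.* Let $W$ be interior. Averaging over components is an $\mathcal F_W$-measurable orthogonal projection. The conditional distribution has spectral gap at least $(2l)^{-2}$ by (C). Thus, if $W$ is sparse,
$$\mathbb E[e_W\mid\mathcal F_W]\le\mathbb E\Big[(l\log n)\operatorname{osc}_W^2+4l^2\sum_{a\in W}|\nabla X_a|^2\Bigm|\mathcal F_W\Big].$$
Sum over $W$ and use Lemma 3.

At most four windows are not interior. For such a $W$, let $\phi(z)\le2l$ be the length of $W\cap(-\infty,z]$. The field $(\phi(x_a)X_a^2)_a$ is tangent, so its divergence has mean zero. This gives
$$\mathbb E\,e_W=-2\,\mathbb E\sum_a\phi(x_a)X_a\partial_aX_a\le4l\|X\|_2\|\nabla X\|_2\le2lN.\qquad\square$$

### 4.2 From Fields to Shuffles

**Proposition 1.** *Let $q$ be as in Theorem 2. For every $f:\Omega\to\mathbb R$, every tangent field $X$, and $n^{1/3}\le T\le n$,*
$$\big(\mathbb E[f\operatorname{div}X]\big)^2\lesssim\big(n\mathcal D(f)+n^{-2}\,\mathbb Ef^2\big)\,N.$$

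*Proof.* By density we may assume that $X$ is smooth. From (1) and the assumption on $q$,
$$\sum_{2\le|I|\le\sqrt n}|I|^{-2}V_I(f)=O(n\mathcal D(f)).\tag{9}$$

*Decomposition.* Let $J$ be the largest integer with $2^{J+1}\log n\le\sqrt T$. Independently of $x$, draw $l_0$ uniformly from $[1,2]$, put $l_j=2^jl_0$, and draw $z$ uniformly from $[0,l_J]$. For $0\le j\le J$, let $\mathcal W_j$ be the set of windows of the grid $z+l_j\mathbb Z$. We keep the grids fixed until the last step.

Let $\psi_W$ be the tent function of height one supported on $W$. On $(0,n)$ the tents of each level sum to one. Each tent of level $j+1$ is a combination $\psi_{W'}=\sum_Wc_{W'W}\psi_W$ of at most three tents of level $j$, with coefficients $\frac12,1,\frac12$. Call $W'$ a *parent* of $W$ if $c_{W'W}>0$. Parents contain $W$, and $\sum_{W'}c_{W'W}=1$.

For $a\in W$ put $B_a^W=Y_a^W-\sum_{W'}c_{W'W}Y_a^{W'}$, where the sum is empty at level $J$. The vector $B^W$ is $\mathcal F_W$-measurable and constant on each component of $W$. It is zero unless $W$ is interior. Define
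$$\xi_W=\sum_{a\in W}\psi_W'(x_a)B_a^W,\qquad
\eta_W=\sum_{a\in W}\Big(\psi_W'(x_a)(X_a-Y_a^W)+\psi_W(x_a)\,\partial_aX_a\Big).$$
The terms involving $Y$ telescope, and almost everywhere
$$\operatorname{div}X=\sum_{W\in\mathcal W_0}\eta_W+\sum_{j=0}^J\sum_{W\in\mathcal W_j}\xi_W.\tag{10}$$

*Crowded windows.* Let $\Gamma_W\in\mathcal F_W$ be the event that $W$ and its parents are sparse. It is independent of $L(x)$. By the binomial tail bound it fails with probability at most $3(2e/\log n)^{\log n}=n^{-\omega(1)}$. The sum (10) has $O(n)$ terms, each of $L^2$ norm $O(n\sqrt N)$. By Cauchy–Schwarz, restricting every term to its event $\Gamma_W$ changes $\mathbb E[f\operatorname{div}X]$ by at most $n^{-\omega(1)}\|f\|_2\sqrt N$.

*The terms $\eta_W$.* Given $\mathcal F_W$, the function $\eta_W$ is the divergence of the field $\big(\psi_W(x_a)(X_a-Y_a^W)\big)_{a\in W}$, which is tangent to the conditional polytope. So $\eta_W$ has conditional mean zero, and
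$$\Big(\sum_{W\in\mathcal W_0}\mathbb E[f\eta_W;\Gamma_W]\Big)^2\le\sum_{W\in\mathcal W_0}\mathbb E[\operatorname{Var}(f\mid\mathcal F_W);\Gamma_W]\cdot\sum_{W\in\mathcal W_0}\mathbb E[\eta_W^2;\Gamma_W].$$
On $\Gamma_W$ the window holds at most $2\log n$ elements. Apply (2) to the order they induce. Each pair of adjacent positions lies in at most two windows, so the first factor is $\lesssim\sum_iV_{\{i,i+1\}}(f)\lesssim n\mathcal D(f)$. On $\Gamma_W$ we also have $\eta_W^2\lesssim e_W+\sum_{a\in W}|\nabla X_a|^2$. By Lemma 4 the second factor is $\lesssim N$.

*The terms $\xi_W$.* Fix $j$, and let $W$ range over the interior windows of level $j$. Let $\mathcal G_W$ be generated by $\mathcal F_W$ and the internal order of each component. Given $\mathcal G_W$, the components carry independent sorted samples of uniform points in $W$. This has two consequences. First, $L(x)$ is uniform on its $I(W)$-class. Second, $\xi_W$ is distributed as a sum of independent symmetric terms $\pm B_a^W/l_j$. Therefore
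$$\Big(\sum_W\mathbb E[f\xi_W;\Gamma_W]\Big)^2\le\sum_W\mathbb E[\operatorname{Var}(f\mid\mathcal G_W);\Gamma_W]\cdot l_j^{-2}\sum_W\mathbb E\big[|B^W|^2;\Gamma_W\big].\tag{11}$$

For $j<J$ we have $|B^W|^2\le2e_W+2\sum_{W'}c_{W'W}e_{W'}$, so the second factor is $\lesssim N$ by Lemma 4. For $j=J$ it is at most $2\,\mathbb E|X|^2/l_J^2\lesssim\mathbb E|X|^2/T\le N$. These bounds hold for every choice of the grids.

Since $I(W)$ and $\Gamma_W$ are independent of $L(x)$, the first factor in (11) is at most
$$\sum_{2\le|I|\le2^{j+1}\log n}V_I(f)\;\mathbb E\,\#\{W:I(W)=I\}.$$
Now average over the grids. The mesh $l_j$ has density $2^{-j}$ on its range. Given the mesh, the centers have intensity $1/l_j\le2^{-j}$. The pairs of window endpoints thus have intensity at most $4^{-j}$ in the plane.

The coordinates of $x$ cut $[0,n]$ into $n+1$ gaps. The equality $I(W)=I$ forces the endpoints of $W$ into the gaps just before and just after $I$. The product of these two gap lengths has expectation $n^2/((n+1)(n+2))<1$. So the expected number of such windows is at most $4^{-j}\le4(\log n)^2/|I|^2$. By (9), the first factor in (11) has average $\lesssim n\mathcal D(f)$.

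Take square roots, average over the grids using Jensen's inequality, and sum over the $O(\log n)$ levels. □

### 4.3 Number of Steps

It remains to choose the field. We solve a Neumann problem and control the Hessian by Bochner's identity, a method used for convex bodies by Klartag [2009].

*Proof of Theorem 2.* Let $\Delta$ be the Neumann Laplacian of $K$. Let $f_T$ be the projection of $f$ onto the eigenvalues of $-\Delta$ that are at least $T^{-2}$. Solve $\Delta u=f_T$ and put $X=\nabla u$. Then $\mathbb E[f\operatorname{div}X]=\mathbb Ef_T^2$. We also have $\mathbb E|X|^2\le T^2\,\mathbb Ef_T^2$ and, by (3), $\mathbb E|\nabla X|^2=\mathbb Ef_T^2$. Thus $N\le2T\,\mathbb Ef_T^2$, and Proposition 1 gives
$$\mathbb Ef_T^2\lesssim nT\,\mathcal D(f)+n^{-1}\mathbb Ef^2.\tag{12}$$

For the first claim, let $f$ have mean zero and take $T=n$. The spectral gap of $-\Delta$ is at least $n^{-2}$, so $f_T=f$. For large $n$ the last term of (12) can be absorbed on the left, giving $t_{\rm rel}\lesssim n^2$.

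For the second claim, let $f$ be supported on a set of measure at most $e^{-k}$, where $8\le k\le\log|\Omega|\le n\log n$. Take $T=n\sqrt{8/k}$, which lies in the permitted range. Put $p=1+e^{-2}$, so that $2/p-1>3/4$. By (C) and Hölder's inequality,
$$\|f-f_T\|_2^2\le e^{k/4}\|e^{n^2\Delta}f\|_2^2\le e^{k/4}\|f\|_p^2\le e^{-k/2}\|f\|_2^2.$$
Hence $\mathbb Ef_T^2\ge\frac12\mathbb Ef^2$, and (12) yields $\operatorname{Var}f\le\mathbb Ef^2\lesssim n^2k^{-1/2}\mathcal D(f)$.

Let $\lambda(v)$ be the infimum of $\mathcal D(f)/\operatorname{Var}f$ over nonconstant $f\ge0$ whose support has measure at most $v$. By Goel *et al.* [2006, Corollary 2.1], a chain with uniform stationary distribution and holding probability at least $1/2$ has mixing time
$$O\Big(1+\int_{4/|\Omega|}^{16}\frac{dv}{v\lambda(v)}\Big).$$
We have shown that $1/\lambda(e^{-k})\lesssim n^2k^{-1/2}$ for $k\ge8$, and always $1/\lambda(v)\le t_{\rm rel}$. The integral is therefore $\tilde O(n^2\sqrt{\log|\Omega|})$.

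For the third claim, apply the spectral gap to the indicators of the at most $n^2$ pair events:
$$\mathbb E_{s\sim\pi}\sum_{t\ge t'}(D_s^t)^2\le n^2\,t_{\rm rel}\,e^{-2t'/t_{\rm rel}}.$$
Choose $t'$ so that the right side is at most $\epsilon^2\delta$, and use Markov's inequality. □

## 5 Lower Bounds

The hard instance consists of two chains, tied just loosely enough that they still fluctuate as if they were free.

**Theorem 3.** *There are constants $C,\epsilon_0>0$ such that, for every large even $n$, some partial order of width two on $[n]$ has the following property. For every $q$, the shuffle chain has relaxation time at least $n^3/(96Q)$, where*
$$Q=\sum_{l\le C\sqrt n}q(l)\,l^3 .$$
*From at least a fraction $\epsilon_0$ of the initial states, its relative mixing time at distance $\epsilon_0$ is at least $n^3/(384Q)$.*

*Proof.* Let $n=2m$ and $w=\lceil C_0\sqrt m\rceil$ for a large constant $C_0$. Take two chains $a_1,\dots,a_m$ and $b_1,\dots,b_m$. Require $a_i$ to precede $b_{i+w}$, and $b_i$ to precede $a_{i+w}$. For an interleaving of the chains, let $h_k$ be the number of $a$'s minus the number of $b$'s among the first $k$ elements. The interleaving is a linear extension exactly when $h^*:=\max_k|h_k|\le w$. Our test function is
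$$f=\#\{(i,j):a_i\text{ precedes }b_j\}-m^2/2=\tfrac12\sum_kh_k.$$

In a uniform interleaving of two sequences of lengths $p$ and $p'$, this count has variance $pp'(p+p'+1)/12$ [Mann and Whitney, 1947]. So $\mathbb Ef^2\ge m^3/6$ for an unconstrained interleaving. The reflection principle gives
$$\Pr[h^*\ge r]\le2\binom{2m}{m+r}\Big/\binom{2m}{m}\le2e^{-r^2/(2m)}.$$
Since $|f|\le mh^*$, we get $\mathbb E[f^2;h^*>w]\le m^3/12$ when $C_0$ is large. By symmetry $f$ has mean zero under $\pi$, and hence $\operatorname{Var}_\pi f\ge m^3/12$.

In any interval of a linear extension, the numbers of $a$'s and $b$'s differ by at most $2w$. An interval of length at least $6w+2$ thus holds at least $2w+1$ elements of each chain. If its first $a$ is $a_i$, then its first $b$ has index at least $i-w$, and its last $b$ has index at least $i+w$. The interval is therefore connected, and $V_I(f)=0$.

A shorter interval is either connected or has the two chain segments as its components. The variance formula gives $V_I(f)\le|I|^3$. Hence $\mathcal D(f)\le Q$ for a suitable $C$, which proves the first claim.

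For the second claim, take any integer $t\le m^3/(48Q)$. The spectrum of $M$ lies in $[0,1]$, so
$$\mathbb E_\pi(M^tf)^2\ge\mathbb E_\pi f^2-2t\mathcal D(f)\ge m^3/24.$$
At most $2mw$ pairs are incomparable, whence $|M^tf(s)|\le2mwD_s^t$. Thus $\mathbb E_{s\sim\pi}(D_s^t)^2\ge m/(96w^2)\ge2\epsilon_0$ for a constant $\epsilon_0>0$. As $D_s^t\le1$, it follows that $D_s^t>\epsilon_0$ for at least a fraction $\epsilon_0$ of the states. □

For the standard $q$ we have $Q=O(n)$, so the first and third claims of Theorem 2 are tight up to logarithmic factors. For an arbitrary $q$ with mean $\bar l$ we have $Q\le C^2n\bar l$, so $\bar l\,t_{\rm rel}$ is at least of order $n^2$. The standard $q$ has $\bar l=O(\log n)$ and achieves $\bar l\,t_{\rm rel}=\tilde O(n^2)$ on every partial order.

## 6 Concluding Remarks

We showed that the worst-case relaxation time of the shuffle chain is $n^2$ up to logarithmic factors. The same holds for its relative mixing time from typical initial states. The analysis also tells which shuffles matter. Truncating the standard distribution at length $\sqrt n$ preserves all our upper bounds, whereas truncating it at $n^{1/2-\alpha}$ raises the worst-case relaxation time to order at least $n^{2+2\alpha}$ by Theorem 3.

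Our bounds count steps and hide a high power of $\log n$. They do not give a faster sampler than the $O(n^2\log n)$-time algorithm of Wang [2026]. We have also not determined the total variation mixing time from the worst initial state. Its exponent lies between $2$ and $5/2$, and closing this gap remains open.

## References

[Ayyer *et al.*, 2017] Arvind Ayyer, Anne Schilling, and Nicolas M. Thiéry. Spectral gap for random-to-random shuffling on linear extensions. *Experimental Mathematics*, 26(1):22–30, 2017.

[Bakry *et al.*, 2014] Dominique Bakry, Ivan Gentil, and Michel Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[Brightwell and Winkler, 1991] Graham Brightwell and Peter Winkler. Counting linear extensions. *Order*, 8(3):225–242, 1991.

[Bubley and Dyer, 1999] Russ Bubley and Martin Dyer. Faster random generation of linear extensions. *Discrete Mathematics*, 201(1):81–88, 1999.

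[Cotlar, 1955] Mischa Cotlar. A unified theory of Hilbert transforms and ergodic theorems. *Revista Matemática Cuyana*, 1:105–167, 1955.

[Eldan, 2013] Ronen Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

[Goel *et al.*, 2006] Sharad Goel, Ravi Montenegro, and Prasad Tetali. Mixing time bounds via the spectral profile. *Electronic J. Probability*, 11:1–26, 2006.

[Grisvard, 1985] Pierre Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[Karzanov and Khachiyan, 1991] Alexander Karzanov and Leonid Khachiyan. On the conductance of order Markov chains. *Order*, 8(1):7–15, 1991.

[Klartag, 2009] Bo'az Klartag. A Berry–Esseen type inequality for convex bodies with an unconditional basis. *Probability Theory and Related Fields*, 145:1–33, 2009.

[Mann and Whitney, 1947] Henry B. Mann and Donald R. Whitney. On a test of whether one of two random variables is stochastically larger than the other. *Annals of Mathematical Statistics*, 18(1):50–60, 1947.

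[Nestoridi *et al.*, 2023] Evita Nestoridi, Amanda Priestley, and Dominik Schmid. The $S_k$ shuffle block dynamics. *arXiv:2304.02588*, 2023.

[Ouyang *et al.*, 2026] Yuyuan Ouyang, Daniel Spector, and Cody B. Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\mathbb R^n$. *arXiv:2608.18068*, 2026.

[Savaré, 2014] Giuseppe Savaré. Self-improvement of the Bakry–Émery condition and Wasserstein contraction of the heat flow in $RCD(K,\infty)$ metric measure spaces. *Discrete and Continuous Dynamical Systems*, 34(4):1641–1661, 2014.

[Stanley, 1986] Richard P. Stanley. Two poset polytopes. *Discrete & Computational Geometry*, 1:9–23, 1986.

[Talvitie *et al.*, 2017] Topi Talvitie, Teppo Niinimäki, and Mikko Koivisto. The mixing of Markov chains on linear extensions in practice. In *Proc. of the 26th International Joint Conference on Artificial Intelligence (IJCAI)*, 2017.

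[Wang, 2026] Haoran Wang. Optimal mixing of random-to-random shuffling on linear extensions. *arXiv:2611.19829*, 2026.

[Wilson, 2004] David B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *The Annals of Applied Probability*, 14(1):274–325, 2004.
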